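# Learning Free Fermions Takes Measurement Depth √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nietner showed that the occupation number distribution of a free fermion state is hard to learn from its own samples, although it is easy to learn if the state may be rotated before it is measured. We ask how deep this rotation has to be. For pure states of $n$ modes on a line, measured through nearest neighbour match gates without ancillas, we find a threshold at depth $n^{1/2}$. For every $\alpha>0$, learning the distribution remains hard at depth $n^{1/2-\alpha}$, both from expectation values and, under LPN, from samples. At such depths, tomography unconditionally requires $\exp(n^{\Omega(1)})$ copies. At depth $O(\sqrt n\log n)$, polynomially many copies suffice for tomography of every pure free fermion state, however long the range of its correlations.

## 1 Introduction

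In this work we study learners that may apply a match gate circuit of depth $d$ to each copy of an unknown free fermion state before reading out the occupation numbers.

The two extreme cases are compared in [Nie23]. At $d=0$ the learner sees classical samples. Learning their distribution then takes exponentially many statistical queries, and learning an evaluator is as hard as learning parities with noise (LPN). At $d=O(n)$ the learner can estimate the covariance matrix, and the task is easy. Where does the separation between classical and quantum data set in?

The literature on tomography does not answer this. The protocols of [AG23, ZRM21, WHLB23, BMEL25] use global rotations, which have linear depth on a line, and the copy-optimal protocol of [CFG+26] measures copies jointly. Shallow match gate shadows [BW25] are efficient for observables of short range. For qubits, designs of logarithmic depth can replace global rotations [SHH25], but match gate designs of sublinear depth do not exist on a line [GHH+25, WGD+25].

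For mixed states, linear depth is indeed necessary. The two states proportional to $1\pm i\gamma_1\gamma_{2n}$ give identical outcomes unless some light cone covers the whole line. The states of [Nie23], however, are pure, and for them this argument fails: a learner can teleport through a pure region, and through the vacuum even at constant depth. To our knowledge, neither a growing lower bound nor a sublinear upper bound on the depth was known for pure states.

### 1.1 Our Contribution

Throughout, the modes lie on a line, there are no ancillas, and each copy is read out once, at the end of its circuit. Circuits may depend on the outcomes from earlier copies.

**Informal Theorem 1** (cf. Corollary 1). *For every $\alpha>0$, free fermion distributions remain hard to learn from measurements of depth $n^{1/2-\alpha}$. This holds unconditionally for expectation values, and under LPN for learning an evaluator from individual outcomes.*

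We construct a pure free fermion state, called a *wall*, through which no shallow measurement can teleport, even if the learner knows the wall. When walls are inserted between the modes of any state, every shallow measurement can be simulated from one occupation number sample of that state. Lower bounds for classical data therefore carry over. Since the simulation discards all phases, it also gives an information theoretic bound.

**Informal Theorem 2** (cf. Corollary 2). *There are two orthogonal pure free fermion states that take $n^{-1}\exp(\Omega(n/d^{2+\alpha}))$ copies, up to a constant factor, to distinguish at depth $d$.*

The exponent $1/2$ is optimal for tomography.

**Informal Theorem 3** (cf. Corollary 3). *Every pure free fermion state can be learned to trace distance $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ copies, using non-adaptive measurements of depth $O(\sqrt n\log(n/\epsilon))$.*

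The last statement bounds the number of copies. Our classical post-processing is not efficient.

The square root can be understood from work of Fidkowski, Haah and Hastings [FHH21]. They showed, with a potential quadratic in the covariance matrix, that $q$ free fermion modes purify after about $q^2$ random measurements. A circuit of depth $d$ can carry a memory of about $d$ modes along the line, and this memory has to survive $n$ measurements. The same scaling is familiar from random band matrices [FM91]. For the lower bound we must force purification for *every* shallow measurement. For the upper bound we must preserve the difference between *every* two pure states. The use of a superselection rule to hide a phase from local observers goes back to [VC03].

## 2 Preliminaries

We first collect facts about free fermion states and then define the access model. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The orthogonal complement of $U$ in $V$ is $V\ominus U$.

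### 2.1 Free Fermion States

Mode $m$ has Majorana operators $\gamma_{2m-1},\gamma_{2m}$. For $v\in\mathbb R^{2n}$ put $\gamma(v)=\sum_jv_j\gamma_j$. The covariance matrix of $\rho$ is $\Gamma_{jk}=\frac i2\operatorname{tr}(\rho[\gamma_j,\gamma_k])$. It is antisymmetric, and $\|\Gamma\|\le1$. A free fermion, or Gaussian, state is one that obeys Wick's theorem. It is pure exactly when $\Gamma$ is orthogonal.

An orthonormal pair $(a,b)$ defines the $\pm1$-valued observable $Z=i\gamma(a)\gamma(b)$. We use the following standard facts [TD02, Bra05].

* Marginals of Gaussian states are Gaussian. Every Gaussian state is a product of single-mode states in a suitable basis of $\mathbb R^{2n}$.
* Conditioning on an outcome of $Z$, or applying $e^{\lambda Z}$ and normalizing, preserves Gaussianity and purity.
* Match gate circuits and occupation measurements on Gaussian states can be simulated in polynomial time.

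Explicitly, in a basis starting with $a,b$, write
$$\Gamma=\begin{pmatrix}gJ&C\\-C^T&E\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The outcome $s=\pm1$ has probability $(1+sg)/2$ and leaves the other modes with covariance matrix
$$\Gamma^s=E-\frac{C^TJC}{s+g}.\tag{1}$$

For pure Gaussian states, the trace distance satisfies (see also [BMEL25])
$$d_{\rm tr}(\psi,\psi')^2=1-|\langle\psi|\psi'\rangle|^2\le\tfrac18\|\Gamma-\Gamma'\|_F^2.\tag{2}$$
Indeed, the right side is the expected number of excitations of $\psi'$ in a basis of modes whose vacuum is $\psi$.

### 2.2 Learning from Shallow Measurements

**Definition 1** (Depth-$d$ access). A *depth-$d$ measurement* applies a nearest neighbour match gate circuit of depth $d$ to one copy of the state and returns all occupation numbers. A *depth-$d$ statistical query* with tolerance $\tau$ returns, up to error $\tau$, the expectation of a chosen $[-1,1]$-valued function of the outcome of such a measurement.

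An *evaluator* for a distribution is an efficient algorithm that computes its probabilities. The *LPN assumption* says that, for some constant $\eta\in(0,1/2)$, no polynomial time algorithm finds $s$ from samples $(x,s\cdot x+e)$ over $\mathbb F_2$, where $x$ is uniform and $e$ is Bernoulli$(\eta)$.

**Definition 2** (Frames). A *frame* is an orthonormal basis $(a_1,b_1,\dots,a_n,b_n)$ of $\mathbb R^{2n}$. Measuring it means measuring all $Z_m=i\gamma(a_m)\gamma(b_m)$, with outcomes $z_m$. It has *range* $d$ if $a_m,b_m$ are supported on the modes $m-d,\dots,m+d$.

Let $F_t$ be the coordinate subspace of the first $t$ modes, with $F_t=0$ for $t\le0$ and $F_t=\mathbb R^{2n}$ for $t\ge n$. Let $S_t$ be the span of the first $t$ pairs of the frame. A frame of range $d$ satisfies
$$F_{t-d}\subseteq S_t\subseteq F_{t+d}.\tag{3}$$

**Lemma 1.** *Up to relabelling outcomes, a depth-$d$ measurement measures a frame of range $d$, and a frame of range $d\ge1$ can be measured at depth $O(d)$.*

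*Proof.* A match gate rotates the four Majorana operators of its two modes, which gives the first claim.

For the second we use the two-layer decomposition of [GNVW12]. For each positive multiple $t<n$ of $2d$, (3) gives a rotation of $F_{t+d}\ominus F_{t-d}$ that takes $S_t$ to $F_t$. These rotations act on disjoint blocks. A second layer of rotations, on the blocks $F_{t+2d}\ominus F_t$ with $t=0,2d,\dots$, takes the frame to the standard basis up to signs. A rotation of $2d$ consecutive modes is a match gate circuit of depth $O(d)$ [JSK+18]. ∎

## 3 Results

We first construct the walls, then derive the lower bounds from them, and finally prove the upper bound.

### 3.1 Walls

Fix $\alpha\in(0,1]$. In Sections 3.1 and 3.2, constants may depend on $\alpha$ and change from line to line. Given $d\ge1$, put $D=4d+2$. Let $K$ be the least multiple of $4$ above $C_0D^{1+\alpha}$, where $C_0$ is a sufficiently large constant. Put
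$$\ell=1+\lceil10/\alpha\rceil,\qquad\delta=K^{-\alpha/5}.$$

**Definition 3** (Brick and wall). A *brick* has Majorana space $\mathbb R^K\oplus V_1\oplus\dots\oplus V_\ell$, laid out in this order. The first summand is the *buffer*, and the $V_j=\mathbb R^{2K}$ are the *cores*. Choose independent Haar random matrices $(L_j\,|\,R_j)\in SO(2K)$, and regard $L_j,R_j$ as isometries $\mathbb R^K\to V_j$. Put
$$H=(L_1+R_\ell)/\sqrt2,\qquad H'=(L_1-R_\ell)/\sqrt2,\qquad T_j=L_{j+1}R_j^T.$$
The state of the brick is the joint $+1$ eigenstate of the pairs
$$(e_i,He_i),\qquad(R_je_i,L_{j+1}e_i)\ \ (j<\ell),\qquad(H'e_{2i-1},H'e_{2i}),$$
where the first $e_i$ lies in the buffer. If necessary, reverse one pair of the last kind to make the parity even. A *wall* consists of $t$ consecutive copies of one brick.

These pairs form an orthonormal basis, so a brick is a pure Gaussian state on $\Theta(d^{1+\alpha})$ modes.

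Call a vector in a core *local* if it is supported on $D$ consecutive coordinates. Call a matrix *local* if it has a singular value decomposition $\sum_i\sigma_ip_iq_i^T$ in which all $p_i,q_i$ are local.

**Lemma 2.** *With probability at least $1-1/K$, the following hold for all $j$.*

*(a) If a unit vector $x\in V_j$ is supported on two intervals of length $D$, then $\|L_j^Tx\|^2$ and $\|R_j^Tx\|^2$ are within $\delta$ of $1/2$.*

*(b) For all local matrices $Y$ on $V_j$ and $Y'$ on $V_{j+1}$,*
$$\Big|\langle Y',T_jYT_j^T\rangle-\frac{\operatorname{tr}Y\operatorname{tr}Y'}{4K}\Big|\le\delta\|Y\|_F\|Y'\|_F.$$

*Proof.* A function of independent Haar matrices in $SO(2K)$ that is $\lambda$-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cKu^2/\lambda^2}$ [Mec19, Theorem 5.17]. Put $\delta_0=C\sqrt{D\log K/K}$ with $C$ large.

For (a), $\|L_j^Tx\|^2=1-\|R_j^Tx\|^2$ has mean $1/2$ and is $2$-Lipschitz. The admissible $x$ have a $1/K$-net of size $e^{O(D\log K)}$. A union bound gives error $O(\delta_0)$.

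For (b), first let $Y,Y'$ have ranks $r,r'$ and all nonzero singular values equal to $1$. The expression inside the absolute value has mean zero and Lipschitz constant $O(\sqrt{\min(r,r')})$. Its absolute value therefore exceeds $\delta_0\sqrt{rr'}$ with probability at most $2e^{-cK\delta_0^2\max(r,r')}$. Such pairs $Y,Y'$ are specified by $2r+2r'$ local vectors, so they have a $1/K$-net of size $e^{O(\max(r,r')D\log K)}$. A union bound over the nets and ranks gives error $O(\delta_0\sqrt{rr'})$ for all of them.

A general local matrix is $Y=\sum_r(\sigma_r-\sigma_{r+1})Y_r$, where the $\sigma_r$ decrease and $Y_r=\sum_{i\le r}p_iq_i^T$. By Cauchy–Schwarz,
$$\sum_r(\sigma_r-\sigma_{r+1})\sqrt r=\sum_r\sigma_r(\sqrt r-\sqrt{r-1})\le\|Y\|_F\sqrt{1+\log2K}.$$
Bilinearity gives (b) with error $O(\delta_0\log K)$. This is at most $\delta$, because $\sqrt{D/K}\le K^{-\alpha/4}$ and $K$ is large. ∎

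From now on fix a brick satisfying Lemma 2, placed anywhere on the line, and an arbitrary frame of range $d$. Let $I_j$ be the set of $m$ for which the modes $m-d,\dots,m+d$ all lie in core $j$. Put $J_m=a_mb_m^T-b_ma_m^T$. For $\mathbf m\in I_1\times\dots\times I_\ell$, define
$$A_{\mathbf m}=R_\ell^TJ_{m_\ell}T_{\ell-1}\cdots J_{m_2}T_1J_{m_1}L_1.$$
This is the amplitude of a path that visits one measured pair in each core. The next lemma shows that no shallow frame can suppress these paths.

**Lemma 3.** *For all orthonormal $u,v\in\mathbb R^K$,*
$$\sum_{\mathbf m}(v^TA_{\mathbf m}u-u^TA_{\mathbf m}v)^2\ge c/K.$$

*Proof.* Let $P_j$ project onto the span of the pairs in $I_j$. Let $N_j$ project onto the first $D$ and last $D$ coordinates of $V_j$. Pairs outside $I_j$ meet $V_j$ only in those coordinates, so $1-P_j\preceq N_j$ on $V_j$.

Let $\mathcal B_j$ be the space of matrices $\sum_{m\in I_j}Y_m$, where $Y_m$ acts on the plane of pair $m$. All these matrices are local. Define
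$$\mathcal J_j(X)=\sum_{m\in I_j}J_mXJ_m^T,\qquad \mathcal T_j:\mathcal B_j\to\mathcal B_{j+1},\quad\mathcal T_j(Y)=2\mathcal J_{j+1}(T_jYT_j^T).$$
The map $\mathcal J_j$ is a self-adjoint contraction in Frobenius norm, with values in $\mathcal B_j$, and it fixes $P_j$. Both $\mathcal T_j$ and its adjoint preserve positivity.

For local unit vectors $x,x'$, Lemma 2(b) gives $(x'^TT_jx)^2\le2\delta$. Hence $\|N_{j+1}T_jx\|^2\le4\delta$, and Lemma 2(a) gives $2\|P_{j+1}T_jx\|^2=1+O(\delta)$. The same argument applies to $T_j^T$. Therefore
$$\|\mathcal T_j(P_j)-P_{j+1}\|=O(\delta),\qquad\|\mathcal T_j^*(P_{j+1})-P_j\|=O(\delta).\tag{4}$$
Lemma 2(b) and $|\operatorname{tr}Y'|\le\sqrt{2K}\|Y'\|_F$ also give
$$\|\mathcal T_j(Y)\|_F\le2\delta\|Y\|_F+|\operatorname{tr}Y|/\sqrt{2K}.\tag{5}$$

Put $\mathcal T=\mathcal T_{\ell-1}\cdots\mathcal T_1$ and $Q_j=\mathcal T_j^*\cdots\mathcal T_{\ell-1}^*(P_\ell)$. By (4) and positivity, $\|Q_j-P_j\|$ and $\|\mathcal T(P_1)-P_\ell\|$ are $O(\delta)$. In particular, $\nu=\langle Q_1,P_1\rangle$ lies in $[K,3K]$.

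Given $Y\in\mathcal B_1$, put $Y^{(1)}=Y-\langle Q_1,Y\rangle P_1/\nu$ and $Y^{(j+1)}=\mathcal T_j(Y^{(j)})$. Then $\|Y^{(1)}\|_F=O(\|Y\|_F)$, and $\langle Q_j,Y^{(j)}\rangle=0$ for every $j$. Thus
$$|\operatorname{tr}Y^{(j)}|=|\langle P_j-Q_j,Y^{(j)}\rangle|=O(\delta\sqrt K)\|Y^{(j)}\|_F.$$
By (5), each step shrinks the norm by a factor $O(\delta)$. Since $\delta^{\ell-1}\le K^{-2}$,
$$\|\mathcal T(Y)-\langle Q_1,Y\rangle\mathcal T(P_1)/\nu\|_F=O(K^{-2})\|Y\|_F.$$
Taking $Y=\mathcal J_1(L_1XL_1^T)$, we obtain
$$\sum_{\mathbf m}A_{\mathbf m}XA_{\mathbf m}^T=\frac{2^{1-\ell}}\nu\langle G,X\rangle G'+O(K^{-2}\|X\|_F),\tag{6}$$
where $G=L_1^T\mathcal J_1(Q_1)L_1$ and $G'=R_\ell^T\mathcal T(P_1)R_\ell$.

Lemma 2(a) gives $\|N_1L_1\|^2\le\frac12+\delta$. Hence
$$G\succeq(1-O(\delta))L_1^T(1-N_1)L_1\succeq\tfrac13,$$
and likewise $G'\succeq\frac13$. Expand the square in the statement and apply (6) to $X=uu^T$, $vv^T$ and $uv^T$. With $w=u\otimes v-v\otimes u$, the sum equals
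$$\frac{2^{1-\ell}}\nu\,w^T(G\otimes G')w+O(K^{-2})\ge c/K.\qquad∎$$

The path amplitudes will appear as joint cumulants $\kappa$ of measurement outcomes. We next show that large cumulants force an information gain, with no loss in the dimension.

**Lemma 4.** *Measure mutually orthogonal pairs, indexed by $0$ and by disjoint sets $I_1,\dots,I_\ell$, on any Gaussian state. Let $M$ be the conditional expectation of $z_0$ given the other outcomes. Then*
$$\sum_{\mathbf m\in I_1\times\dots\times I_\ell}\kappa(z_0,z_{m_1},\dots,z_{m_\ell})^2\le16^\ell(2\ell)!\operatorname{Var}M.$$

*Proof.* We use the Appell polynomials (see [GS86])
$$p_{\mathbf m}=\partial_{\lambda_1}\cdots\partial_{\lambda_\ell}\Big|_{\lambda=0}\frac{\exp(\sum_j\lambda_jz_{m_j})}{\mathbb E\exp(\sum_j\lambda_jz_{m_j})}.$$
Differentiation gives $\mathbb Ep_{\mathbf m}=0$ and $\mathbb E[z_0p_{\mathbf m}]=\kappa(z_0,z_{m_1},\dots,z_{m_\ell})=:\kappa_{\mathbf m}$. It also shows that $\mathbb E[p_{\mathbf m}p_{\mathbf m'}]$ is a sum of products of cumulants. The sum runs over those partitions of the $2\ell$ slots in which every block contains both an unprimed and a primed slot.

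Let $\omega(m,m')$ be the Frobenius norm of the $2\times2$ block between pairs $m$ and $m'$ of the two-point function $1-i\Gamma$. Then $\omega$ is symmetric and $\sum_{m'}\omega(m,m')^2\le4$. By Wick's theorem, a cumulant of $r$ outcomes, with repetitions allowed, is the sum over the pairings that join the $r$ slots into a single cycle. Each cyclic order accounts for at most $2^r$ pairings. Writing $(i_1,\dots,i_{2\ell})=(\mathbf m,\mathbf m')$, we get
$$|\mathbb E[p_{\mathbf m}p_{\mathbf m'}]|\le4^\ell\sum_\sigma\prod_{j=1}^{2\ell}\omega(i_j,i_{\sigma(j)}),$$
where $\sigma$ runs over the permutations all of whose cycles contain both kinds of slot.

Fix $\sigma$. Write the product as $\Omega\,\Omega'$, where $\Omega'$ collects the factors for which the slot $\sigma(j)$ is primed. These factors form directed paths that start at unprimed slots. Summing from the end of each path gives $\sum_{\mathbf m'}\Omega'^2\le4^\ell$ for every $\mathbf m$. Symmetrically, $\sum_{\mathbf m}\Omega^2\le4^\ell$ for every $\mathbf m'$. With $\Sigma=\sum_{\mathbf m}\kappa_{\mathbf m}^2$, Cauchy–Schwarz gives
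$$\sum_{\mathbf m,\mathbf m'}\big(|\kappa_{\mathbf m}|\Omega'\big)\big(|\kappa_{\mathbf m'}|\Omega\big)\le4^\ell\Sigma.$$
So $p=\sum_{\mathbf m}\kappa_{\mathbf m}p_{\mathbf m}$ satisfies $\mathbb Ep^2\le16^\ell(2\ell)!\,\Sigma$. Finally,
$$\Sigma=\mathbb E[z_0p]=\operatorname{Cov}(M,p)\le(\operatorname{Var}M\cdot\mathbb Ep^2)^{1/2}.\qquad∎$$

**Lemma 5** (One brick leaks). *Let $(a_0,b_0)$ be a pair orthogonal to the cores. Consider a Gaussian state in which all pairs $(R_je_i,L_{j+1}e_i)$ have value $+1$, and $\Gamma a_0=Hu$, $\Gamma b_0=Hv$ for orthonormal $u,v$. Then the conditional expectation of $z_0$, given the outcomes in $I_1\cup\dots\cup I_\ell$, has variance at least $c/K$.*

*Proof.* Since $\|\Gamma\|\le1$, a pair with value $+1$ has no covariance with any vector orthogonal to it. So the block of $\Gamma$ from $V_j$ to $V_{j+1}$ is $-T_j$, and the only other distinct cores that can be correlated are $V_1$ and $V_\ell$. Pair $0$ is correlated only with $V_1$ and $V_\ell$.

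Up to reversal, the only cycle contributing to $\kappa_{\mathbf m}$ is therefore $0,m_1,\dots,m_\ell$. Summing its pairings, which is antisymmetric in the two vectors of each pair, gives
$$\kappa_{\mathbf m}=\pm\tfrac12(v^TA_{\mathbf m}u-u^TA_{\mathbf m}v).$$
Now apply Lemmas 3 and 4. ∎

Consider a wall $|W\rangle$ of $t$ bricks. Let $n_i$ be the position of the $(K/4)$-th mode of the $i$-th buffer. By (3),
$$S_{n_i}=(\text{all coordinates to the left of brick }i)\oplus B_i\tag{7}$$
for an even-dimensional subspace $B_i$ of that buffer. The pairs $n_1+1,\dots,n_t$ lie inside the wall. Denote their outcomes by $x$.

**Lemma 6** (A wall reveals a parity). *There is a function $\pi$ such that, in the state $|W\rangle$, the fermion parity of $B_1$ differs from $\pi(x)$ with probability at most $\beta=K^2e^{-c(t-1)/K}$.*

*Proof.* Split a basis of $B_1$ into pairs and measure these too, with outcomes $y$. Let $y^{(j)}$ be $y$ with entry $j$ flipped. We first show that, for each $j$,
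$$\sum_{x,y}\sqrt{\Pr[x,y]\Pr[x,y^{(j)}]}\le(1-c/K)^{t-1}.\tag{8}$$
This type of contraction is familiar from the purification of quantum trajectories [BFPP19].

Call the $j$-th pair $(a_0,b_0)$ and its outcome $z_0$. Let $\mathcal H_i$ consist of the other entries of $y$ and the outcomes $n_1+1,\dots,n_i$. Put $\phi_i=(1-\mathbb E[z_0|\mathcal H_i]^2)^{1/2}$. The left side of (8) is $\mathbb E\phi_t$.

Fix a history $\mathcal H_i$. If $\phi_i=0$, then $\phi_{i+1}=0$. Otherwise, let $p_\pm$ be the conditional laws of the outcomes $n_i+1,\dots,n_{i+1}$ given $z_0=\pm1$. Bayes' rule gives
$$\mathbb E[\phi_{i+1}|\mathcal H_i]=\phi_i\sum\sqrt{p_+p_-}.$$

By (7), the pairs measured so far, together with pair $0$, span the first $i-1$ bricks and $B_i$. The first $i-1$ bricks together with $B_i\oplus HB_i$ were initially in a pure state, where $H$ belongs to brick $i$. The unmeasured system is therefore a pure Gaussian state on $\operatorname{span}(a_0,b_0)\oplus HB_i$, times the untouched remainder of the wall.

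Apply $e^{\lambda Z_0}$ and normalize, choosing $\lambda$ so that $z_0$ becomes unbiased. This does not change $p_\pm$. In the new state $a_0^T\Gamma b_0=0$, so purity gives $\Gamma a_0=Hu$ and $\Gamma b_0=Hv$ with $u,v$ orthonormal. Let $M$ be the conditional expectation of $z_0$ in the new state, given the outcomes $n_i+1,\dots,n_{i+1}$. These include $I_1,\dots,I_\ell$ for brick $i$, so Lemma 5 gives $\mathbb EM^2\ge c/K$. Hence
$$\sum\sqrt{p_+p_-}=\mathbb E\sqrt{1-M^2}\le1-c/(2K),$$
which proves (8).

Now let $\rho_x$ be the Gaussian state of $B_1$ given only $x$. In its normal form, each mode takes its less likely value with some probability. Let $p(x)\le1/2$ be the largest of these probabilities, and let $w$ be a unit vector of the corresponding mode. Then $\gamma(w)\rho_x\gamma(w)\succeq p(x)\rho_x$. Since $\gamma(w)|y\rangle$ is a unit vector in the span of the $|y^{(j)}\rangle$,
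$$\sqrt{p(x)\Pr[y|x]}\le\big\|\rho_x^{1/2}\gamma(w)|y\rangle\big\|\le\sum_j\sqrt{\Pr[y^{(j)}|x]}.$$
Multiply by $\sqrt{\Pr[y|x]}$, sum over $y$, and average over $x$. By (8), $\mathbb E\sqrt{p(x)}\le Ke^{-c(t-1)/K}$. Given $x$, the parity of $B_1$ differs from its most likely value $\pi(x)$ with probability at most $Kp(x)\le K\sqrt{p(x)}$. ∎

### 3.2 Hardness Below the Threshold

For a state $\rho$ of $k\ge2$ *data modes*, let $\iota(\rho)$ be obtained by inserting a wall of $t\ge1$ bricks between every two consecutive modes and appending any number of empty modes. Let $n$ be the total number of modes. Bricks have even parity, so $\iota$ takes pure Gaussian states to pure Gaussian states.

**Lemma 7** (Walls dephase). *Let $\bar\rho$ be the diagonal part of $\rho$ in the occupation basis. For every depth-$d$ measurement, the outcome distributions of $\iota(\rho)$ and $\iota(\bar\rho)$ have total variation distance at most*
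$$Cn\exp(-ct/d^{1+\alpha}).$$

*Proof.* Consider the wall after data mode $i$. Let $\Theta$ be the product of the parity operator of $B_1$ and $\pi(Z_{n_1+1},\dots,Z_{n_t})$. It is a $\pm1$-valued observable on the wall, and Lemma 6 gives $\|\Theta|W\rangle-|W\rangle\|\le2\sqrt\beta$.

Let $\Pi_i$ be the parity operator of all modes to the left of the wall. By (7), $\Pi_i$ times the parity of $B_1$ is $\pm Z_1\cdots Z_{n_1}$. Thus $\Pi_i\Theta$ is a function of the measured observables, and applying it does not change the outcome distribution. It follows that applying $\Pi_i$ alone changes the distribution by at most $2\sqrt\beta$, whatever the state of the data modes.

On the image of $\iota$, the operator $\Pi_i$ acts as the parity of the first $i$ data modes. Apply each of $\Pi_1,\dots,\Pi_{k-1}$ and the total parity independently with probability $1/2$. This turns $\iota(\rho)$ into $\iota(\bar\rho)$. The total parity has no effect on the outcomes, so the distribution changes by at most $k\sqrt\beta$. Finally, $kK\le n$ and $K=\Theta(d^{1+\alpha})$. ∎

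We now transfer the lower bounds of [Nie23]. For $s\in\{0,1\}^{k-2}$, let $M_s^\eta$ be the law of $(x,y,|x|+y)$, where $(x,y)$ is an LPN sample with noise rate $\eta$ and $|x|$ is the parity of $x$. We use two results from that work:

* Each $M_s^\eta$ is the occupation distribution of a pure Gaussian state $\psi_s^\eta$ [Nie23, Lemmas 4 and 7].
* Learning the class $\{M_s^0\}$ to total variation distance below $1/4$, with probability $2/3$, takes $\Omega(2^{k/3})$ statistical queries of tolerance $\Omega(2^{-k/3})$ [Nie23, Lemma 3].

**Corollary 1** (Formal version of Informal Theorem 1). *Fix $\alpha\in(0,1/2)$, and let $d=\lfloor n^{1/2-\alpha}\rfloor$ and $k=\lfloor n^{\alpha/2}\rfloor$. Consider learning the occupation distribution of an unknown pure Gaussian state on $n$ modes, to a sufficiently small constant total variation distance $\epsilon$ and with probability $2/3$.*

1. *This takes $2^{\Omega(k)}$ depth-$d$ statistical queries of tolerance $2^{-k/4}$.*
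2. *Under LPN, no polynomial time algorithm learns an evaluator from depth-$d$ measurements.*

*Proof.* Take $t$ as large as $n$ allows. Then $t/d^{1+\alpha}=\Omega(n^{\alpha/2+2\alpha^2})$, so the error in Lemma 7 is $o(2^{-k})$. Up to this error, a depth-$d$ measurement of $\iota(\psi_s^\eta)$ is simulated by drawing $z\sim M_s^\eta$ and measuring the known Gaussian state $\iota(|z\rangle\langle z|)$.

For the first claim, take $\eta=0$. A depth-$d$ query with function $\varphi$ is answered by one ordinary statistical query, of half the tolerance, to the function $z\mapsto\mathbb E[\varphi|z]$. The data marginal of the learned distribution is $\epsilon$-close to $M_s^0$, so the quoted bound applies.

For the second claim, draw a random brick to polynomially many bits of precision, and run the learner on outcomes simulated from LPN samples. This takes time polynomial in $k$. With probability $2/3-o(1)$ we obtain an evaluator for a distribution $\epsilon$-close to $M_s^\eta\otimes P$, where $P$ is the known distribution of the other modes.

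Given $x$, draw $w\sim P$ and predict $s\cdot x$ by the $y$ for which $(x,y,|x|+y,w)$ receives the larger probability. Each $(x,w)$ with a wrong prediction contributes at least $(1-2\eta)2^{-(k-2)}P(w)$ to the $\ell_1$ error. So the prediction fails with probability at most $2\epsilon/(1-2\eta)\le1/10$ for uniform $x$. Adding the predictions at $x$ and $x+e_i$, and taking a majority over random $x$, recovers $s_i$. ∎

**Corollary 2** (Formal version of Informal Theorem 2). *For every $\alpha>0$ there is $c>0$ with the following property. For all $n\ge2$ and $d\ge1$ there are two orthogonal pure Gaussian states on $n$ modes such that distinguishing them with probability $2/3$, by adaptive depth-$d$ measurements, takes at least $\frac cn\exp(cn/d^{2+\alpha})$ copies.*

*Proof.* We may assume $\alpha\le1$. Use bricks with parameter $\alpha/2$. If no brick fits, the bound is trivial for small $c$. Otherwise apply $\iota$ to $(|00\rangle\pm|11\rangle)/\sqrt2$, with $t=\Theta(n/d^{1+\alpha/2})$.

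These two states have the same diagonal part. By Lemma 7, every depth-$d$ measurement gives them outcome distributions within $Cn\exp(-cn/d^{2+\alpha})$. Coupling the outcomes copy by copy bounds the distance between transcripts of $N$ copies by $N$ times this quantity. ∎

### 3.3 Tomography Above the Threshold

We sweep a window along the line and measure a random pair inside it at each step. The difference between two pure states is either detected on the way or survives until the last window, where it is detected. Constants in this section are absolute.

**Definition 4** (Sweeping frame). Let $1\le q\le n$. For $t=1,\dots,n$, choose $(a_t,b_t)$ as a uniformly random orthonormal pair in $F_{t+q-1}\ominus S_{t-1}$.

For $t\le n-q+1$, this space has dimension $2q$. We track the potential $f(\Phi)=\Phi/(1+\Phi)$, where $\Phi=\|\Gamma-\Gamma'\|_F^2$.

**Lemma 8** (One step). *Let $\Gamma,\Gamma'$ be pure covariance matrices. Let $(a,b)$ be a uniformly random orthonormal pair in a fixed subspace of dimension $2q$, and put $\zeta=a^T(\Gamma-\Gamma')b$. Draw the outcome $s$ according to $\Gamma$, and put $\Phi^s=\|\Gamma^s-\Gamma'^s\|_F^2$. Then*
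$$\mathbb Ef(\Phi^s)\ge(1-O(q^{-2}))f(\Phi)-O(\mathbb E|\zeta|).$$
*If $s$ is impossible under $\Gamma'$, then $\Gamma'^s$ may be any pure covariance matrix.*

*Proof.* Put $\Delta=\Gamma-\Gamma'$. Write $[T]$ for the $2\times2$ compression of a matrix $T$ to $(a,b)$, and set
$$r=\|[\Gamma\Delta^T]\|_F+\|[\Gamma\Delta\Gamma^T]\|_F+\|[\Gamma'\Delta\Gamma'^T]\|_F=O(1).$$
If $P$ projects onto the given subspace, the moments of the uniform measure on a sphere give
$$\mathbb E(a^TTb)^2\le\frac{\|T\|_F^2}{2q(2q-1)},\qquad\mathbb E(a^TTa)^2\le\frac{(\operatorname{tr}PT)^2+2\|T\|_F^2}{2q(2q+2)}.\tag{9}$$
Before compression, the three matrices in $r$ have squared Frobenius norm $\Phi$. The last two are antisymmetric. The first is $1-\Gamma\Gamma'^T$, whose symmetric part $\Delta\Delta^T/2$ is positive semidefinite with trace $\Phi/2$. Hence
$$\mathbb Er^2=O\big(\Phi(1+\Phi)/q^2\big).\tag{10}$$

Use the block notation of (1) for both states, so that $\zeta=g-g'$. Since $\mathbb Eg^4$ and $\mathbb Eg'^4$ are $O(q^{-2})$, we have $|g|,|g'|\le1/2$ except with probability $O(q^{-2})$. As $f\ge0$, the exceptional pairs cost at most $O(q^{-2})f(\Phi)$. Fix a pair that is not exceptional.

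Put
$$X=C-C',\quad Y=E-E',\quad B=C^TJC-C'^TJC',\quad W=CX^T,\quad h=1-g^2.$$
Then $\Phi=2\zeta^2+2\|X\|_F^2+\|Y\|_F^2$. By (1), $\Gamma^s-\Gamma'^s$ equals $Y-B/(s+g)$ up to a matrix of Frobenius norm $O(|\zeta|)$. Therefore
$$\Phi^s-\Phi=-2\|X\|_F^2-\frac{2\langle Y,B\rangle}{s+g}+\frac{\|B\|_F^2}{(s+g)^2}+O\big(|\zeta|(1+\sqrt\Phi)\big).\tag{11}$$

Purity gives $CC^T=h\cdot1$ and $C'C'^T=(h+O(|\zeta|))\cdot1$. Also $CC'^T=h\cdot1-W$ and $\langle C^TJC,C'^TJC'\rangle=2\det(CC'^T)$. Expanding the norms,
$$\|X\|_F^2=2\operatorname{tr}W+O(|\zeta|),\qquad\|B\|_F^2=2h\|X\|_F^2-4\det W+O(|\zeta|).$$
Since $h/(s+g)^2-1=-2g/(s+g)$, equation (11) becomes
$$\Phi^s-\Phi=-\frac{2\langle Y,B\rangle+4g\|X\|_F^2}{s+g}-\frac{4\det W}{(s+g)^2}+O\big(|\zeta|(1+\sqrt\Phi)\big).\tag{12}$$

Block multiplication gives
$$[\Gamma\Delta^T]=g\zeta\cdot1+W,\qquad[\Gamma\Delta\Gamma^T]=g^2\zeta J+gJW^T-gWJ^T+CYC^T.$$
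Thus $W$ and $CYC^T$ are $O(r+|\zeta|)$. The same holds for $C'YC'^T$, because $C'X^T=-W^T+O(|\zeta|)$. As $\langle Y,B\rangle=\langle CYC^T-C'YC'^T,J\rangle$, the first term in (12) is $O(r+|\zeta|)$. It has mean zero over $s$, because $\mathbb E_s[1/(s+g)]=0$. The second term is $O(r^2+|\zeta|)$.

For all $x,y\ge0$,
$$f(y)-f(x)\ge\frac{(y-x)-(y-x)^2}{(1+x)^2}.$$
Consequently $\mathbb E_sf(\Phi^s)\ge f(\Phi)-O\big(r^2/(1+\Phi)^2\big)-O(|\zeta|)$. Average over the pair and use (10). ∎

Take $q=\lceil\sqrt n\rceil$, or $q=n$ if $n$ is below a suitable constant. Let $\mathcal P_\psi$ be the joint law of the sweeping frame and its outcomes on $\psi$.

**Lemma 9.** *For all pure Gaussian states $\psi,\psi'$,*
$$d_{\rm TV}(\mathcal P_\psi,\mathcal P_{\psi'})\ge c\,d_{\rm tr}(\psi,\psi')^2/n.$$

*Proof.* Call the left side $\tau$. Condition both states on the same history, and let $\Phi_t$ be the squared distance of their covariance matrices before step $t$. Let $g_t,g'_t$ be the two conditional means of $z_t$, given this history and the $t$-th pair. Put $\zeta_t=g_t-g_t'$. Expectations below refer to $\mathcal P_\psi$.

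The statistic $\operatorname{sign}(\zeta_t)(z_t-g'_t)$ is bounded by $2$. Its mean is $\mathbb E|\zeta_t|$ under $\mathcal P_\psi$ and $0$ under $\mathcal P_{\psi'}$. Hence $\mathbb E|\zeta_t|\le4\tau$.

Iterate Lemma 8 up to $t_*=n-q+1$. Since $q^2\ge n$,
$$\mathbb Ef(\Phi_{t_*})\ge cf(\Phi_1)-O(n\tau).$$
At step $t_*$ the window is the entire unmeasured space. There, the first bound in (9) is an equality for antisymmetric $T$. Using $|\zeta_{t_*}|\le2$,
$$\mathbb Ef(\Phi_{t_*})\le\mathbb E\Phi_{t_*}\le4q^2\,\mathbb E\zeta_{t_*}^2=O(n\tau).$$
So $f(\Phi_1)=O(n\tau)$. By (2), $f(\Phi_1)\ge\frac89d_{\rm tr}(\psi,\psi')^2$. ∎

A sweeping frame does not have short range, but its tails decay exponentially and can be removed.

**Lemma 10.** *Let $0<\theta<1/10$. With probability at least $1-\theta$, a sweeping frame can be turned into a frame of range $O(q\log(n/\theta))$ by moving each vector a distance $O(\theta)$.*

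*Proof.* Let $e\in F_j$ and $t>j$. The component of $e$ orthogonal to $S_{t-1}$ lies in the space from which pair $t$ is drawn. Step $t$ therefore multiplies its expected squared norm by at most $1-1/q$.

Put $\Lambda=\lceil q\log(2n^2/\theta^3)\rceil$, and let $P_U$ denote the projector onto $U$. Summing over coordinate vectors,
$$\mathbb E\|(1-P_{S_t})P_{F_{t-\Lambda}}\|_F^2\le2ne^{-\Lambda/q}\le\theta^3/n.$$
By Markov's inequality, with probability at least $1-\theta$ these norms are at most $\theta$ for all $t$.

In that event, for each positive multiple $t<n$ of $2\Lambda$, define
$$\tilde S_t=F_{t-\Lambda}\oplus(S_t\cap F_{t-\Lambda}^\perp).$$
Also put $\tilde S_0=0$ and $\tilde S_n=\mathbb R^{2n}$. Since $S_t=P_{S_t}F_{t-\Lambda}\oplus(S_t\cap F_{t-\Lambda}^\perp)$, the space $\tilde S_t$ has dimension $2t$, and $\|P_{\tilde S_t}-P_{S_t}\|\le\theta$. Moreover $F_{t-\Lambda}\subseteq\tilde S_t\subseteq F_{t+\Lambda}$, so the spaces $\tilde S_t$ are nested.

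For consecutive cuts $t<t'$, the projectors onto $S_{t'}\ominus S_t$ and $\tilde S_{t'}\ominus\tilde S_t$ differ by at most $2\theta$. The polar part of their product is an isometry from the first space to the second that moves unit vectors by $O(\theta)$. Apply it to the pairs $t+1,\dots,t'$. The resulting frame has range at most $3\Lambda$. ∎

**Corollary 3** (Formal version of Informal Theorem 3). *For $0<\epsilon\le1/2$ there is a distribution over measurements of depth $O(\sqrt n\log(n/\epsilon))$ such that $O(n^4\epsilon^{-4}\log(n/\epsilon))$ independent measurements determine any pure Gaussian state to trace distance $\epsilon$, with probability at least $0.99$.*

*Proof.* Draw a sweeping frame and measure its modification from Lemma 10, using Lemma 1. If the modification fails, measure the standard frame. Record the original frame and the outcomes, and call their joint law $\tilde{\mathcal P}_\psi$.

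Moving each frame vector by $O(\theta)$ has the same effect as changing $\Gamma$ by $O(\theta\sqrt n)$ in Frobenius norm. By (2), $d_{\rm TV}(\tilde{\mathcal P}_\psi,\mathcal P_\psi)=O(\theta\sqrt n)$. Take $\theta$ to be a small multiple of $\epsilon^2n^{-3/2}$. By Lemma 9, there is $\xi=\Theta(\epsilon^2/n)$ such that states at trace distance at least $\epsilon$ have laws $\tilde{\mathcal P}$ more than $4\xi$ apart.

The pure covariance matrices have a $\xi$-net $\mathcal N$ in Frobenius norm with $\log|\mathcal N|=O(n^2\log(n/\epsilon))$. By (2), some element of the net has a law within $\xi$ of the true one. From $O(\xi^{-2}\log|\mathcal N|)$ samples, the minimum distance estimate [DL01] returns, with probability $0.99$, a candidate whose distance to the true law is at most three times the best distance plus $\xi$. This is at most $4\xi$, so the candidate state is within $\epsilon$ of $\psi$. ∎

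## 4 Conclusion and Discussion

We have shown that the least measurement depth at which pure free fermion states can be learned from polynomially many copies is $n^{1/2\pm o(1)}$. At depth $n^{1/2-\alpha}$, quantum access can be worth no more than classical samples, and the lower bounds of [Nie23] persist.

The absence of ancillas is essential for the lower bounds. Suppose the learner has an empty mode between every two modes of the state. To measure $i\gamma_j\gamma_k$, it can pair $\gamma_j$ with the first Majorana operator of the next ancilla, pair that ancilla's second operator with the following ancilla, and continue up to $\gamma_k$. Pairing all other operators consecutively gives a frame of constant range. The product of the outcomes along the chain equals $i\gamma_j\gamma_k$ up to a known sign. Thus interleaved ancillas reduce the required depth from about $\sqrt n$ to a constant. Empty modes appended at the end of the line do not help, since Lemma 7 allows them.

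Two questions remain open. The first is whether tomography at depth $n^{1/2+o(1)}$ is possible in polynomial *time*. Corollary 3 rules out pure Gaussian walls at depth $C\sqrt n\log n$ for large $C$, but it does not exclude other sources of computational hardness. The second is how far the threshold drops when the measurement circuit may use interacting, parity preserving gates.
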